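\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tc}{\overline{\mathcal{T}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{An elementary proof of the unconstrained distillation capacities of a pure-loss bosonic broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-loss broadcast channel divides the light of one sender among several receivers and the environment. Takeoka, Seshadreesan, and Wilde found the rates at which the sender can distill entanglement and secret key with each receiver, given unlimited public communication and no energy constraint. We give a short, self-contained proof of their theorem for any number of receivers. The sender transmits a fixed total number of photons, and each receiver counts his photons and applies a Gaussian random matrix. One second-moment calculation then gives the whole region, without the state merging theorem, typical subspaces, truncation, or time sharing. The converse adapts a recent argument of Ortolano and Pirandola and rests on one operator inequality. Both parts bound the fidelity directly at finite blocklength, and neither uses entropies.
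\end{abstract}

\section{Introduction}

Secret key and entanglement are the basic resources that an optical quantum network has to deliver, and photon loss limits how fast it can do so. For one link of transmittance $\eta$, assisted by local operations and classical communication (LOCC) and with no energy constraint, the optimal rate for either resource is $-\log_2(1-\eta)$. The upper bound is due to Pirandola \emph{et al.}~\cite{PLOB}, and a strong converse was proved in \cite{WTB}.

Takeoka, Seshadreesan, and Wilde \cite{TSW16} extended this formula to a capacity region for one sender and many receivers, and later added a strong converse \cite{TSW17}. Their converse draws on continuous-variable teleportation simulation and on the relative entropy of entanglement of Gaussian states. Their protocol distributes two-mode squeezed vacua and invokes quantum state merging \cite{HOW} for one receiver after another.

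The converse can now be simplified. Ortolano and Pirandola \cite{OP} recently derived the point-to-point bound by heating the environment until the channel breaks entanglement, and comparing the two runs of the protocol. The achievability part, when written out in full, remains long. The state merging theorem requires a decoupling estimate and typical subspaces. It concerns finite-dimensional systems, so the squeezed states must be truncated and their entropies controlled. Successive merging reaches the corner points of the region, where one checks that no entanglement is borrowed, and time sharing supplies the rest. Simultaneous merging is possible \cite{DH,CW}, but for general states it takes further work to pass from one-shot bounds to entropic rates.

In this paper, we give an achievability proof that needs a single moment calculation in place of these steps. Alice sends half of a maximally entangled state of $N$ photons in $n$ modes. After the receivers have counted their photons, all systems are finite-dimensional, and every group of outputs is \emph{exactly} maximally mixed on a symmetric subspace. There is then nothing to truncate or smooth, and the capacity region appears as a limit of ratios of binomial coefficients. We also prove the converse in full. Only textbook facts are assumed in either part.

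Several ingredients come from earlier work. For one receiver, inputs of fixed photon number followed by photon counting were used by Winnel \emph{et al.}~\cite{WGHR}, and more recently, together with hashing, by Pirandola \cite{P26}. Our Lemma~\ref{lem:distill} is a variant of the one-shot bounds of \cite{HOW} and of Dutil and Hayden \cite{DH}, where a sum of purities over subsets already occurs. We shorten that argument by using Gaussian matrices in place of Haar-random projections (see \cite{HSW} for Gaussian quantum codes), and the fourth-moment method \cite{Berger} in place of decoupling in trace norm. The converse contains no new idea. It combines the beam-splitter rearrangement of \cite{TSW16}, the comparison of \cite{OP} (see also \cite{CMH}), and the privacy test of \cite{HHHO,WTB}.

Section~\ref{sec:model} defines the task and the channel. Section~\ref{sec:region} states and proves the theorem, and Section~\ref{sec:concl} concludes. The appendix, which the theorem does not need, shows that finite messages and bounded energy per mode suffice strictly inside the region.

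\section{LOCC-assisted distillation and the channel model}
\label{sec:model}

Alice is connected to $m$ receivers, indexed by $\B=\{1,\dots,m\}$. The parties start without entanglement and use the channel $n$ times, with arbitrary LOCC before, between, and after the uses. Let $\omega$ be their final state.

Write $\Phi_d$ for the projector onto $d^{-1/2}\sum_{x=1}^d\ket{xx}$. A \emph{private state} of size $d$, which represents $\log_2 d$ bits of secret key \cite{HHHO}, has the form
\begin{equation}
\label{eq:private}
\gamma=U(\Phi_d\otimes\xi)U^\dagger,\qquad
U=\sum_{x,y}\proj{xy}\otimes U_{xy}.
\end{equation}
Here $\xi$ is a state of additional ``shield'' systems held by the two parties, and the $U_{xy}$ are unitaries on the shields. The state $\Phi_d$ is itself private. A tensor product of private states is private, with the sizes multiplied.

Given entanglement rates $E_i\ge0$ and key rates $K_i\ge0$, a \emph{target} is a state
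\begin{equation}
\Gamma=\bigotimes_{i\in\B}\Phi_{AB_i}\otimes\gamma_{AB_i},
\end{equation}
where Alice and receiver $i$ share a maximally entangled state of size $\lceil2^{nE_i}\rceil$ and a private state of size $\lceil2^{nK_i}\rceil$. Let $d_i$ be the product of these two sizes and $R_i=E_i+K_i$, so that
\begin{equation}
\label{eq:sizes}
2^{nR_i}\le d_i\le4\cdot2^{nR_i}.
\end{equation}
Let $F_n$ be the supremum of the fidelity $F(\omega,\Gamma)=\|\sqrt\omega\sqrt\Gamma\|_1^2$ over all $n$-use protocols and all targets with these rates. The rates are \emph{achievable} if $F_n\to1$, and the closure of the achievable set is the \emph{capacity region}. The trace-distance criterion of \cite{TSW16} gives the same region, by the Fuchs--van de Graaf inequalities.

The pure-loss broadcast channel has transmittances $\eta_1,\dots,\eta_m\ge0$, and it loses the fraction $\eta_0=1-\sum_{i\in\B}\eta_i\ge0$ to an environment $B_0$. Up to local phase shifts, it is the isometry defined on coherent states by
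\begin{equation}
\label{eq:V}
V\ket\alpha=\bigotimes_{j=0}^m\ket{\sqrt{\eta_j}\,\alpha}_{B_j},
\end{equation}
followed by discarding $B_0$. We call an isometry of this form a \emph{splitter} with weights $\eta_j$.

For $\T\subseteq\B$, let $\Tc=\B\setminus\T$, $\eta_\T=\sum_{i\in\T}\eta_i$, $R_\T=\sum_{i\in\T}R_i$, and $d_\T=\prod_{i\in\T}d_i$, with $d_\emptyset=1$. Define
\begin{equation}
q_\T=\frac{\eta_0}{\eta_0+\eta_\T}=\frac{1-\eta_\B}{1-\eta_{\Tc}},
\end{equation}
with the convention that $q_\T=1$ whenever $\eta_\T=0$.

\section{Unconstrained capacity region}
\label{sec:region}

The result to be proved is the following.

\begin{theorem}[Takeoka, Seshadreesan, and Wilde]
\label{thm:main}
With no energy constraint, the LOCC-assisted capacity region of the pure-loss broadcast channel consists of the nonnegative rates such that
\begin{equation}
\label{eq:region}
\sum_{i\in\T}(E_i+K_i)\le-\log_2q_\T
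\end{equation}
for all nonempty $\T\subseteq\B$, where $-\log_20=\infty$.
\end{theorem}

For two receivers $B$ and $C$, the inequalities read
\begin{align*}
R_B&\le\log_2([1-\eta_C]/[1-\eta_B-\eta_C]),\\
R_C&\le\log_2([1-\eta_B]/[1-\eta_B-\eta_C]),\\
R_B+R_C&\le-\log_2(1-\eta_B-\eta_C).
\end{align*}

We will show that, for all rates and every $n\ge2$,
\begin{equation}
\label{eq:sandwich}
\frac1{\sum_{\T\subseteq\B}d_\T\,q_\T^{\,n-1}}
\le F_n\le
\frac1{\max_{\T\subseteq\B}d_\T\,q_\T^{\,n}},
\end{equation}
where the empty set contributes the term $1$. Each bound gives one half of the theorem.

\subsection{Achievability part}

We begin with a distillation lemma for a single copy of a state.

\begin{lemma}
\label{lem:distill}
Let $\ket\psi$ be a pure state of finite-dimensional systems $AB_0B_1\cdots B_m$, and let $D=\dim B_0$. Let $\rho_\T$ be its marginal on $B_0$ together with the $B_i$, $i\in\T$. For any positive integers $d_1,\dots,d_m$, Alice and the receivers can produce $\bigotimes_i\Phi_{d_i}$ by LOCC with fidelity
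\begin{equation}
\label{eq:distill}
F\ge\Big(D\sum_{\T\subseteq\B}d_\T\Tr\rho_\T^2\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{pf}
Let $G_i:B_i\to\mathbb C^{d_i}$ be independent random matrices, whose entries are independent, centered, circular complex Gaussians of variance $1/d_i$. Put $M_i=G_i^\dagger G_i$. Then $\E M_i=I$, and Wick's formula gives
\[
\E[(M_i)_{ab}(M_i)_{ce}]=\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{bc}/d_i .
\]
Equivalently, for every operator $X$ on $B_0\cdots B_m$,
\begin{equation}
\label{eq:wick}
\E[M_iXM_i]=X+d_i^{-1}\,I_{B_i}\otimes\Tr_{B_i}X.
\end{equation}

\emph{The protocol.} Since $\E\,G_i^\dagger G_i=I$, the matrices $G_i$, weighted by the Gaussian measure, are the Kraus operators of a measurement. Receiver $i$ performs it and sends the outcome $G_i$ to Alice. With $G=\bigotimes_iG_i$, the unnormalized state has a Schmidt decomposition
\[
G\ket\psi=\sum_l s_l\ket{a_l}_A\ket{e_l},\qquad s_l>0,
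\]
and $\E\sum_ls_l^2=1$. The vectors $\ket{e_l}$ lie in $B_0\otimes\bigotimes_i\mathbb C^{d_i}$, which has dimension $r=Dd_\B$. Alice maps $A$ to a copy of this space by a channel that has the partial isometry $W=\sum_l\ket{\bar e_l}\bra{a_l}$ as one Kraus operator. The bar denotes complex conjugation in the standard product basis.

\emph{The fidelity.} The state $\Phi_r=\Phi_D\otimes\bigotimes_i\Phi_{d_i}$ satisfies $\bra{\Phi_r}(\ket{\bar e}\ket e)=r^{-1/2}$ for every unit vector $\ket e$. Hence
\[
\bra{\Phi_r}(W\otimes G)\ket\psi=r^{-1/2}\sum_ls_l.
\]
Alice's other Kraus operators can only add to the fidelity, and discarding the two systems of $\Phi_D$ cannot lower it. Therefore
\begin{equation}
\label{eq:holder}
rF\ge\E\Big[\Big(\sum_ls_l\Big)^2\Big]
\ge\Big(\E\sum_ls_l\Big)^2
\ge\frac1{\E\sum_ls_l^4}.
\end{equation}
The last step is H\"older's inequality,
\[
1=\E\sum_ls_l^2\le\Big(\E\sum_ls_l\Big)^{2/3}\Big(\E\sum_ls_l^4\Big)^{1/3}.
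\]
With $M=\bigotimes_iM_i$, we have
\[
\sum_ls_l^4=\Tr[(G\rho_\B G^\dagger)^2]=\Tr[\rho_\B M\rho_\B M].
\]
Applying \eqref{eq:wick} once for each receiver gives $\E[M\rho_\B M]=\sum_\T d_{\Tc}^{-1}I_{\Tc}\otimes\rho_\T$. Thus
\[
\E\sum_ls_l^4=\sum_{\T\subseteq\B}d_{\Tc}^{-1}\Tr\rho_\T^2 .
\]
Since $r/d_{\Tc}=Dd_\T$, substitution into \eqref{eq:holder} proves \eqref{eq:distill}.
\end{pf}

\medskip
We next construct a state whose purities can be read off. The $k$-photon subspace of $n$ modes is the symmetric subspace $S_k\subseteq(\mathbb C^n)^{\otimes k}$. We use the standard identities \cite{Harrow}
\begin{equation}
\label{eq:sym}
D_k:=\dim S_k=\prod_{l=1}^{n-1}\frac{k+l}{l},\quad
\int\proj v^{\otimes k}dv=\frac{I_{S_k}}{D_k},
\end{equation}
where $dv$ is the uniform probability measure on unit vectors of $\mathbb C^n$.

For real $t$, the $n$-mode coherent state with amplitude vector $tv$ is $e^{-t^2/2}\sum_kt^k\ket v^{\otimes k}/\sqrt{k!}$. By \eqref{eq:V}, $V^{\otimes n}$ maps it to the product of the coherent states with amplitude vectors $\sqrt{\eta_j}\,tv$. Comparing coefficients of $t^N$ gives
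\begin{equation}
\label{eq:multinomial}
V^{\otimes n}\ket v^{\otimes N}
=\sum_{k_0+\dots+k_m=N}\sqrt{p(\mathbf k)}\,\bigotimes_{j=0}^m\ket v^{\otimes k_j},
\end{equation}
where $p(\mathbf k)=N!\prod_j(\eta_j^{k_j}/k_j!)$ is the multinomial distribution.

Alice prepares a maximally entangled state of two copies of $S_N$ and sends one copy through the $n$ channel uses. Receiver $i$ measures the total photon number $k_i$ of his $n$ modes and announces it. These counts determine $k_0$. The conditional state of Alice, the environment, and the receivers is thus a pure state on $S_N\otimes S_{k_0}\otimes\dots\otimes S_{k_m}$.

By \eqref{eq:sym}, the channel input is $\int\proj v^{\otimes N}dv$. So \eqref{eq:multinomial} shows that $\mathbf k$ occurs with probability $p(\mathbf k)$, and that the outputs are then in the state $\int\bigotimes_j\proj v^{\otimes k_j}dv$. Writing $k_\T=\sum_{i\in\T}k_i$ and using \eqref{eq:sym} again, we obtain
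\[
\rho_\T=\int\proj v^{\otimes(k_0+k_\T)}dv,\qquad
\Tr\rho_\T^2=\frac1{D_{k_0+k_\T}}.
\]

The parties now apply Lemma~\ref{lem:distill} with $D=D_{k_0}$. The state $\bigotimes_i\Phi_{d_i}$ is a target with trivial shields. It is pure, so the fidelity is linear in the final state, and
\begin{equation}
\label{eq:finiteN}
F_n\ge\sum_{\mathbf k}p(\mathbf k)
\Big(\sum_{\T\subseteq\B}d_\T\frac{D_{k_0}}{D_{k_0+k_\T}}\Big)^{-1}.
\end{equation}
Let $N\to\infty$ with $n$ fixed. By the law of large numbers, $k_j/N\to\eta_j$ in probability, and hence
\begin{equation}
\label{eq:ratio}
\frac{D_{k_0}}{D_{k_0+k_\T}}
=\prod_{l=1}^{n-1}\frac{k_0+l}{k_0+k_\T+l}
\longrightarrow q_\T^{\,n-1}
\end{equation}
in probability. (If $\eta_\T=0$, then $k_\T=0$ and both sides equal $1$.) The quantity averaged in \eqref{eq:finiteN} lies in $[0,1]$, so bounded convergence gives the lower bound in \eqref{eq:sandwich}.

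Finally, take any rates satisfying \eqref{eq:region}. A receiver with $\eta_i=0$ has $R_i=0$ and can be left out, so we may assume that $q_\T<1$ for all nonempty $\T$. Multiplying the rates by any factor in $(0,1)$ then makes every inequality in \eqref{eq:region} strict. For the reduced rates, \eqref{eq:sizes} gives $d_\T q_\T^{\,n-1}\to0$ for all nonempty $\T$, and so $F_n\to1$. The original rates therefore belong to the capacity region.

\subsection{Converse part}

Fix a protocol, a target $\Gamma$, and a nonempty $\T$, and write $q=q_\T$ and $d=d_\T$. We must show that $dq^nF(\omega,\Gamma)\le1$, so we may assume $q>0$. Divide the parties into two sides, with the receivers in $\T$ on one side, and Alice and the remaining receivers on the other. A state is \emph{separable} if it is in the closed convex hull of the pure states that are product across this cut.

As in \cite{TSW16}, the channel factors into three steps, which one checks on coherent states.
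\begin{enumerate}
\item A splitter gives weight $\eta_i$ to each receiver $i\in\Tc$ and weight $\eta_0+\eta_\T$ to an intermediate mode.
\item That mode is mixed with an auxiliary vacuum mode on a beam splitter of transmittance $1-q$, and the second output is discarded.
\item A splitter divides the remaining output among $\T$ with weights $\eta_i/\eta_\T$ (any weights if $\eta_\T=0$).
\end{enumerate}
Only the second step crosses the cut.

Let $[\alpha]$ denote the projector onto the coherent state $\ket\alpha$. Following \cite{OP}, replace the vacuum in the second step by the thermal state
\begin{align*}
\theta&=q\sum_{k\ge0}(1-q)^k\proj k\\
&=\int\frac{d^2z}\pi\,e^{-|z|^2}\big[\sqrt{(1-q)/q}\;z\big].
\end{align*}
The beam splitter maps $[\alpha]\otimes[\beta]$ to $[\sqrt{1-q}\,\alpha+\sqrt q\,\beta]$. The modified step therefore maps $X=[\alpha]$ to
\begin{multline*}
\int\frac{d^2z}\pi\,e^{-|z|^2}\big[\sqrt{1-q}\,(\alpha+z)\big]\\
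=\int\frac{d^2w}\pi\,\bra wX\ket w\,\big[\sqrt{1-q}\,w\big].
\end{multline*}
Coherent-state projectors span a dense subspace of the trace class, so the right-hand side describes the step for every input $X$. It is a heterodyne measurement on one side of the cut, followed by a state preparation on the other. With this replacement in all $n$ uses, the whole protocol is LOCC across the cut, and its final state $\sigma$ is separable.

The final state of the protocol, however adaptive, is the image of the state of the $n$ auxiliary modes under a fixed quantum channel. This channel maps $\theta^{\otimes n}$ to $\sigma$ and $\proj0^{\otimes n}$ to $\omega$. Since $\theta^{\otimes n}\ge q^n\proj0^{\otimes n}$, we get
\begin{equation}
\label{eq:domination}
\sigma\ge q^n\omega.
\end{equation}

The factors of $\Gamma$ with $i\in\T$ form a private state \eqref{eq:private} of size $d$ across the cut. The projector $\Pi=U(\Phi_d\otimes I)U^\dagger$, extended by the identity to all other systems, satisfies $\Tr\Pi\Gamma=1$. Monotonicity of the fidelity under the measurement $\{\Pi,I-\Pi\}$ gives $F(\omega,\Gamma)\le\Tr\Pi\omega$.

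On the other hand, expand a product unit vector in the key bases as $\ket\phi=\sum_x\ket x\ket{a_x}\otimes\sum_y\ket y\ket{b_y}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sqrt d\,\big\|\Pi\ket\phi\big\|
=\Big\|\sum_xU_{xx}^\dagger\ket{a_x}\ket{b_x}\Big\|
\le\sum_x\|a_x\|\,\|b_x\|\le1.
\]
Hence $\Tr\Pi\sigma\le1/d$, and \eqref{eq:domination} yields
\[
q^nF(\omega,\Gamma)\le q^n\Tr\Pi\omega\le\Tr\Pi\sigma\le1/d.
\]
This is the upper bound in \eqref{eq:sandwich}. If the rates violate \eqref{eq:region} by $\delta>0$ for some $\T$, it gives $F_n\le2^{-n\delta}$. Such rates are not achievable, and the set defined by \eqref{eq:region} is closed. This proves Theorem~\ref{thm:main}, together with its strong converse.

\section{Conclusion}
\label{sec:concl}

We have derived the unconstrained LOCC-assisted capacity region of the pure-loss broadcast channel from the two fidelity bounds \eqref{eq:sandwich}. The number $q_\T$ has a simple meaning in each. In the protocol, it is the limiting ratio, per mode, of the dimensions of two photon-number subspaces. In the converse, it is the vacuum probability of a thermal environment that breaks entanglement across the cut.

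The argument has limits. The exactly flat marginals rely on a vacuum environment, so the achievability proof does not cover thermal noise. The random measurements are not claimed to be efficient, and it would be useful to replace them by simple optical operations. As in \cite{TSW16}, we have not treated entanglement or key among the receivers themselves, or the capacity region under an energy constraint. For one receiver, the energy-constrained capacity was recently determined in \cite{P26,FMLG}.

\section*{Appendix: finite messages and finite energy}

The measurements in Lemma~\ref{lem:distill} have continuous outcomes, but the proof uses only the independence of the $G_i$ and the mean of each pair $(M_i,M_i\otimes M_i)$. The mean of an integrable random vector in a finite-dimensional space is a finite convex combination of its values. Each Gaussian law can thus be replaced by a finitely supported law with the same two moments. Every receiver then sends one message from a finite alphabet.

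The limit $N\to\infty$ at fixed $n$ can also be avoided. Suppose that all the inequalities \eqref{eq:region} are strict. Choose an integer $N_S$ so large that
\[
\tilde q_\T:=\frac{\eta_0N_S+1}{(\eta_0+\eta_\T)N_S+1}<2^{-R_\T}
\]
for all nonempty $\T$, and run the protocol with $N=nN_S$. Each factor in \eqref{eq:ratio} is at most $(k_0+n)/(k_0+k_\T+n)$, which tends to $\tilde q_\T$ in probability as $n\to\infty$. By \eqref{eq:sizes}, every term with $\T\ne\emptyset$ in the inner sum of \eqref{eq:finiteN} then tends to zero in probability. The fidelity therefore tends to one with a fixed mean number $N_S$ of photons per channel use.

\end{document}
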